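\documentclass[11pt,a4paper]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,array,tabularx}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathcal N}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\inn}[2]{\langle #1,\,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}

\title{\bf The Proximal-Hull Theorem for Bayes Denoisers\\
and Its Proof by Pointwise Comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Plug-and-play (PnP) reconstruction with a minimum mean-square error (MMSE)
denoiser is governed by an induced energy, which differs from the maximum a
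posteriori (MAP) energy of the prior. Liang, Wen and Lu proved that for separated
modes it agrees to leading order with the proximal hull of the MAP energy, that
its constrained minimizers accumulate at those of the hull, and that for Gaussian
mixtures the error is bounded. We give a short proof of all three statements. It
compares an integral with the peak of its integrand by inequalities valid on the
whole space, and then applies one order-preserving map. No uniform Laplace
principle, localization of dual maximizers or minimax theorem is needed. The
proof also yields a rate for semiconcave potentials and a mixture bound that does
not depend on the weights. A local version of the comparison proves the companion
theorem on selection among compatible modes without inverting the denoiser.
\end{abstract}

\section{Introduction}\label{sec:intro}

Plug-and-play (PnP) methods regularize an inverse problem by calling a denoiser
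where a splitting algorithm would call a proximal map. The MMSE denoiser of a
prior $\pi=e^{-G}$ at noise variance $t$ is itself the proximal map of $tR_t$, for
a function $R_t$ called the \emph{induced energy} \cite{Gribonval}. One prior thus
supplies three regularizers: $G$ for MAP estimation, $R_t$ for PnP, and the
\emph{smoothed energy} $E_t=-\log(\pi*\N(0,tI))$ for score-based methods. They can
prefer different signals among those that fit the data.

Liang, Wen and Lu \cite{LWL} explain this difference for multimodal priors. Their
central result, the proximal-hull theorem \cite[Thm.~4.7]{LWL}, identifies the
leading term of $R_t$ as the modes move apart. It is the largest function below
$G$ that becomes convex when $\norm\cdot^2/(2t)$ is added. This function lowers the
barriers of $G$, so PnP can prefer a point between modes. A companion result
\cite[Thm.~4.10]{LWL} breaks the tie when several modes fit the data.

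The purpose of this paper is a simpler proof of the proximal-hull theorem. The
starting point is known: one map,
\begin{equation}\label{eq:U}
 U\phi(u)=\sup_z\Bigl\{\phi(z)-\frac{\norm{z-u}^2}{2t}\Bigr\},
\end{equation}
sends $E_t$ to $R_t$ up to a constant, and sends the Moreau envelope of $G$ to its
proximal hull. To pass a \emph{limit} through $U$, one must control where the
supremum is attained. An \emph{inequality} that holds on all of $\R^n$ passes
through $U$ with no further argument. We therefore prove global inequalities,
apply $U$, and take the limit last. At that stage the limit is monotone.

\subsection*{Main results}

\emph{The proximal hull.} Theorem~\ref{thm:hull} contains all three parts of
\cite[Thm.~4.7]{LWL}, under the same hypotheses. The leading order and the
convergence of decisions follow from one two-sided inequality
(Lemma~\ref{lem:sandwich}) and Dini's theorem. The mixture bound follows from the
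fact that a Gaussian integral equals peak height times width. It is sharper than
the original bound.

\emph{Compatible modes.} Theorem~\ref{thm:modes} recovers \cite[Thm.~4.10]{LWL}
with its explicit thresholds and error orders. One lemma transfers estimates from
$E_t$ to $R_t$ in both settings of that theorem. This part is not used in the
proof of Theorem~\ref{thm:hull}.

\subsection*{Relation to existing work}

Both theorems are due to \cite{LWL}, and we know of no other proofs.
Table~\ref{tab:steps} lists the steps that we replace. The formula for the hull in
terms of $U$ is classical \cite[Ex.~1.44]{RW}, and the one for $R_t$ is due to
Pritchard and Parhi \cite[Thm.~III.2]{PP}. The low-temperature limit of $E_t$ is
treated in \cite{DL,TFHO}, and mixtures in \cite{DLM}. It is already observed in
\cite{LWL} that these facts combine formally to give the leading order, with
uniformity as the remaining difficulty.

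The two estimates behind Lemma~\ref{lem:sandwich} are standard devices of
Laplace's method: spend a fraction of the potential on integrability, and restrict
the integral to a neighborhood of one point. What we add is their arrangement as
global bounds by Moreau envelopes, which removes the question of uniformity.
Since $R_t+\norm\cdot^2/(2t)$ is a Cram\'er transform up to a constant, the
comparison of Cram\'er transforms with log-concave densities in \cite{GT} is also
related.

For Theorem~\ref{thm:modes} we read \eqref{eq:U} as a supremum of translates, a
device familiar from Lasry--Lions regularization \cite{LL}. The simplification
there is partial: the localization of global minimizers, the bound on component
ratios and the Taylor estimate near a mode follow \cite[Apps.~D, E]{LWL}. We prove
them again, so that no result of \cite{LWL} is assumed.

\begin{table}[t]
\centering\footnotesize
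\caption{Steps of the proofs in \cite{LWL} and their replacements.}
\label{tab:steps}
\begin{tabularx}{\textwidth}{@{}l>{\raggedright}X>{\raggedright\arraybackslash}X@{}}
\toprule
statement & in \cite{LWL} & here\\
\midrule
leading order & uniform Laplace principle; localization of the maximizers in the
conjugate & one global inequality; a monotone limit\\[2pt]
core or bridge & separate equicoercivity estimate & the same inequality\\[2pt]
Gaussian mixtures & representation on the simplex; entropy duality; Sion's theorem,
twice & sum of maxima against maximum of the sum\\[2pt]
compatible modes & inversion of the denoiser and $C^2$ approximation of $R_t$, once
per setting & one comparison with a translate of $E_t$\\
\bottomrule
\end{tabularx}
\end{table}

\subsection*{Organization}

Section~\ref{sec:setting} defines the energies and checks the known identities.
Section~\ref{sec:hull} states and proves the proximal-hull theorem.
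Section~\ref{sec:modes} treats compatible modes, with the constants verified in
Appendix~\ref{app:modes}. Section~\ref{sec:conclusion} lists open problems.

\section{The energies and their envelopes}\label{sec:setting}

\subsection{Setting and notation}

Fix $t>0$ and put $q(x)=\norm x^2/(2t)$. A prior is identified with its density
$\pi=e^{-G}$ on $\R^n$, which is always positive and bounded here. With ${}^*$ the
convex conjugate, the induced energy is defined as in \cite{LWL}:
\[
 \Psi_t(z)=t\log\int e^{\inn zx/t-q(x)}\pi(x)\,dx,\qquad R_t=t^{-1}\Psi_t^*-q .
\]
Let $f:\R^n\to\R$ be measurable and bounded below. Its \emph{Moreau envelope} and
\emph{proximal hull} are
\[
 e_tf(z)=\inf_x\{f(x)+q(x-z)\},\qquad h_tf=(f+q)^{**}-q,
\]
so $h_tf+q$ is the largest convex minorant of $f+q$. Their \emph{soft} versions
are
\[
 \tilde e_tf(z)=-\log\int e^{-f(x)-q(x-z)}\,dx,\qquad \tilde h_tf=U\tilde e_tf .
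\]
The pair $(T,\tilde T)$ always stands for $(e_t,\tilde e_t)$ or
$(h_t,\tilde h_t)$. The measurement map $A$ is linear, and $S_y=\{u:Au=y\}$ is the
\emph{fiber} over $y$.

\subsection{Known structure}

\begin{lemma}[Envelope identities; after \cite{RW,PP}]\label{lem:known}
\leavevmode
\begin{enumerate}
\item[(i)] \emph{(Representation.)} $h_tf=Ue_tf$, $\ R_t=\tilde h_tG$ and
 $E_t=\tilde e_tG+\frac n2\log(2\pi t)$.
\item[(ii)] \emph{(Convexity.)} The functions $q-e_tf$, $q-\tilde e_tf$ and
 $q+U\phi$ are convex. Hence $Tf$ is continuous, and so is $\tilde Tf$ when it is
 finite everywhere.
\item[(iii)] \emph{(Order and scaling.)} The maps $U$, $T$ and $\tilde T$ preserve
 pointwise order and commute with adding constants. For $\lambda>0$ and
 $0<a\le1$,
 \[
  T[\lambda^2f(\cdot/\lambda)](\lambda v)=\lambda^2\,Tf(v),\qquad T[af]\ge a\,Tf .
 \]
\end{enumerate}
\end{lemma}
\begin{proof}
Expanding the squares gives
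\begin{gather*}
 (q-e_tf)(z)=(f+q)^*(z/t),\qquad
 (q-\tilde e_tf)(z)=\log\int e^{\inn zx/t-q(x)-f(x)}dx,\\
 (q+U\phi)(u)=\sup_z\{\inn zu/t-(q-\phi)(z)\}.
\end{gather*}
All three are convex, the second by H\"older's inequality. For $f=G$ the second
equals $\Psi_t(z)/t$. Inserting the first two formulas into the third gives the
identities for $h_t$ and $R_t$, and the one for $E_t$ is its definition. In (iii),
the first claim is clear and the scaling rule follows from
$q(\lambda v)=\lambda^2q(v)$. Finally $e_t[af]\ge a\,e_tf$ because $q\ge aq$, and
$h_t[af]\ge a\,h_tf$ because $a(h_tf+q)+(1-a)q$ is a convex minorant of $af+q$.
\end{proof}

\section{The induced energy and the proximal hull}\label{sec:hull}

We first bound each soft transform by its classical counterpart. Let
$Q=[-\frac12,\frac12]^n$, and write $\bar f(x)=\int_Qf(x+\xi)\,d\xi$ for the local
average of $f$.

\begin{lemma}[Integral against peak]\label{lem:sandwich}
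Let $f$ be continuous and bounded below, and let $0<\vartheta<1$ with
$\int e^{-\vartheta f}<\infty$. Then on $\R^n$
\begin{equation}\label{eq:sandwich}
 (1-\vartheta)\,Tf-\log\int e^{-\vartheta f}\ \le\ \tilde Tf\ \le\
 T\bar f+\frac n{24t}.
\end{equation}
\end{lemma}
\begin{proof}
Since $f(x)+q(x-z)\ge\vartheta f(x)+e_t[(1-\vartheta)f](z)$, integration in $x$
gives the left half of
\[
 e_t[(1-\vartheta)f]-\log\int e^{-\vartheta f}\ \le\ \tilde e_tf\ \le\
 e_t\bar f+\frac n{24t}.
\]
For the right half, restrict the integral defining $\tilde e_tf(z)$ to $x+Q$.
Jensen's inequality gives $\tilde e_tf(z)\le\bar f(x)+q(x-z)+n/(24t)$ for every
$x$. Applying $U$ to the display turns $e_t,\tilde e_t$ into $h_t,\tilde h_t$. In
both cases $T[(1-\vartheta)f]\ge(1-\vartheta)Tf$ completes the proof.
\end{proof}

Following \cite{LWL}, separated modes are modeled by the priors
\begin{equation}\label{eq:family}
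 \pi^\lambda(x)=e^{-G_\lambda(x)}
 =Z_\lambda^{-1}\rho_\lambda(x/\lambda)\,e^{-\lambda^2g(x/\lambda)},\qquad\lambda\ge1 .
\end{equation}
Here $g$ is continuous, $\min g=0$, and $g\ge c_0\norm\cdot^2-c_1$ with $c_0>0$.
The factor $\rho_\lambda$ is measurable with $0<\rho_-\le\rho_\lambda\le\rho_+$, and
$Z_\lambda$ normalizes. To a weighted Gaussian $w_j\N(m_j,C_j)$ we attach the
\emph{offsets}
\begin{gather*}
 c_j^G=-\log w_j+\tfrac12\log\det(2\pi C_j),\qquad
 c_j^R=-\log w_j+\tfrac12\log\det(I+C_j/t),\\
 c_j^E=c_j^R+\tfrac n2\log(2\pi t).
\end{gather*}

\begin{theorem}[{Proximal hull; \cite[Thm.~4.7]{LWL}, with (iii) sharpened}]
\label{thm:hull}
Let $t>0$.
\begin{enumerate}
\item[(i)] \emph{(Leading order.)} As $\lambda\to\infty$, the energies of
 \eqref{eq:family} satisfy, locally uniformly in $v$,
 \[
  R_t(\lambda v)=h_tG_\lambda(\lambda v)+o(\lambda^2),\qquad
  E_t(\lambda v)=e_tG_\lambda(\lambda v)+o(\lambda^2).
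 \]
\item[(ii)] \emph{(Core or bridge.)} Let $\nu\in\ran A$. For every $\lambda\ge1$,
 $R_t$ attains its minimum on $S_{\lambda\nu}$. If $u_\lambda$ are minimizers, every
 accumulation point of $u_\lambda/\lambda$ as $\lambda\to\infty$ minimizes $h_tg$ on
 $S_\nu$. If $\min_{S_\nu}h_tg=\min_{S_\nu}g$, each minimizer of $g$ on $S_\nu$
 minimizes $h_tg$ there (core). If not, $h_tg<g$ at each minimizer of $h_tg$ on
 $S_\nu$ (bridge).
\item[(iii)] \emph{(Gaussian mixtures.)} Let $\pi=\sum_{j=1}^Lw_j\N(m_j,C_j)$ with
 $w_j>0$, $C_j\succ0$ and arbitrary means. Then on $\R^n$
 \begin{equation}\label{eq:mixture}
 \begin{aligned}
  \min_j(c_j^R-c_j^G)-\log L&\le R_t-h_tG\le\max_j(c_j^R-c_j^G),\\
  \min_j(c_j^E-c_j^G)-\log L&\le E_t-e_tG\le\max_j(c_j^E-c_j^G).
 \end{aligned}
 \end{equation}
 In particular $\abs{R_t-h_tG}\le\max_{i,j}\abs{c_i^R-c_j^G}+\log L$, and likewise
 for $E_t-e_tG$ with $c_i^E$.
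\end{enumerate}
\end{theorem}
\begin{proof}
(i) Apply Lemma~\ref{lem:sandwich} to $f=\lambda^2g(\cdot/\lambda)$ with
$\vartheta=1/(2\lambda^2)$. Then
$\int e^{-\vartheta f}=\lambda^n\int e^{-g/2}<\infty$, and
$\bar f\le\lambda^2g_\lambda(\cdot/\lambda)$ for
$g_\lambda(v)=\max_{\xi\in Q}g(v+\xi/\lambda)$. The difference
$G_\lambda-\log Z_\lambda-f$ is bounded uniformly in $\lambda$. By
Lemma~\ref{lem:known}(iii), the function
$\phi_\lambda(v)=\lambda^{-2}\bigl(\tilde TG_\lambda(\lambda v)-\log Z_\lambda\bigr)$
therefore satisfies
\begin{equation}\label{eq:scaled}
 \Bigl(1-\frac1{2\lambda^2}\Bigr)Tg-\frac{n\log\lambda+C}{\lambda^2}
 \ \le\ \phi_\lambda\ \le\ Tg_\lambda+\frac C{\lambda^2}\qquad\text{on }\R^n,
\end{equation}
with $C$ independent of $\lambda$.

As $\lambda\to\infty$ we have $g_\lambda\downarrow g$, and hence
$Tg_\lambda\downarrow Tg$. For $e_t$ this holds because two infima commute. For
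$h_t$, the decreasing limit of $h_tg_\lambda+q$ is convex and lies between $h_tg+q$
and $g+q$, so it equals $h_tg+q$. By Dini's theorem the convergence is locally
uniform. Thus $\phi_\lambda\to Tg$ locally uniformly. Lemma~\ref{lem:known}(iii)
also gives
\[
 \lambda^{-2}\bigl(TG_\lambda(\lambda v)-\log Z_\lambda\bigr)=Tg(v)+O(\lambda^{-2})
\]
uniformly in $v$. Subtracting and using Lemma~\ref{lem:known}(i) proves the claim.

(ii) Take $T=h_t$. A point $\lambda v$ minimizes $R_t$ on $S_{\lambda\nu}$ exactly
when $v$ minimizes $\phi_\lambda$ on $S_\nu$. Since $c_0\norm\cdot^2-c_1$ is a convex
minorant of $g$, it lies below $h_tg$. By \eqref{eq:scaled}, $\phi_\lambda$ is
coercive and finite, hence continuous, so it has minimizers $v_\lambda$ on $S_\nu$.
For every $w\in S_\nu$,
\[
 \Bigl(1-\frac1{2\lambda^2}\Bigr)h_tg(v_\lambda)-o(1)
 \le\phi_\lambda(v_\lambda)\le\phi_\lambda(w)\longrightarrow h_tg(w).
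\]
By continuity, every accumulation point of $v_\lambda$ minimizes $h_tg$ on $S_\nu$.
If the two minima agree and $v$ minimizes $g$, then
$h_tg(v)\le g(v)=\min_{S_\nu}h_tg$. If they differ and $v$ minimizes $h_tg$, then
$h_tg(v)<\min_{S_\nu}g\le g(v)$.

(iii) Fix $z$, and put $k_j(x)=w_j\N(m_j,C_j)(x)\,e^{-q(x-z)}$ and $k=\sum_jk_j$.
Each $k_j$ is a multiple of a Gaussian density with precision $C_j^{-1}+t^{-1}I$,
so
\[
 \int k_j=e^{-d_j}\max k_j,\qquad
 d_j=\tfrac12\log\det\frac{C_j^{-1}+t^{-1}I}{2\pi}=c_j^R-c_j^G .
\]
Since $\max k\le\sum_j\max k_j\le L\max k$, summation gives
\[
 e^{-\max_jd_j}\max k\le\int k\le L\,e^{-\min_jd_j}\max k .
\]
Now $-\log\max k=e_tG(z)$ and $-\log\int k=\tilde e_tG(z)$. Hence
\[
 e_tG+\min_jd_j-\log L\le\tilde e_tG\le e_tG+\max_jd_j\qquad\text{on }\R^n.
\]
This is the second line of \eqref{eq:mixture}, and applying $U$ gives the first.
\end{proof}

The proof of the main theorem is now complete. The next remarks record what else
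the same inequalities give.

\begin{remark}[Normalization]
The constant $Z_\lambda$ cancels in the proof. At a zero $v_0$ of $g$, integration
over $\lambda v_0+Q$ and over $\R^n$ gives
$\rho_-e^{-\lambda^2g_\lambda(v_0)}\le Z_\lambda\le\rho_+\lambda^n\int e^{-g}$. So
$\log Z_\lambda=o(\lambda^2)$, and (i) can also be written as
$\lambda^{-2}R_t(\lambda\,\cdot)\to h_tg$ and
$\lambda^{-2}E_t(\lambda\,\cdot)\to e_tg$.
\end{remark}

\begin{remark}[A rate]\label{rem:rate}
Non-asymptotic bounds beyond mixtures are part of the third open problem in
\cite[\S7]{LWL}, and \eqref{eq:scaled} is such a bound. It becomes explicit if
$g-\frac\beta2\norm\cdot^2$ is concave for some $\beta$. Then Jensen's inequality
gives $\bar f\le f+n\beta/24$ for $f=\lambda^2g(\cdot/\lambda)$. Using
\eqref{eq:sandwich} and $Tg\le g$, we obtain for all $v$ and all $\lambda\ge1$
\[
 -n\log\lambda-\tfrac12g(v)-C\le(\tilde TG_\lambda-TG_\lambda)(\lambda v)\le C .
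\]
The error in (i) is thus $O(\log\lambda)$ for semiconcave $g$.
\end{remark}

\begin{remark}[Weights]
The weights cancel in $c_j^R-c_j^G$ and $c_j^E-c_j^G$. Therefore
\eqref{eq:mixture} stays bounded when a weight tends to zero, whereas the maximum
over all pairs $i,j$ diverges.
\end{remark}

\section{Decisions among compatible modes}\label{sec:modes}

When several modes fit the data, terms of order one decide between them. We now
compare the prior near a mode with one weighted Gaussian
$\pi_k=w_k\N(m_k,C_k)$.

Let $\Phi$ be one of $G$, $R_t$, $E_t$, and let $\varphi_k$ be the same energy
formed from $\pi_k$ in place of $\pi$. Gaussian convolution and completion of the
square give
\[
 \varphi_k(u)=\tfrac12(u-m_k)^\top V_k^{-1}(u-m_k)+c_k^\Phi,
\]
where $V_k=C_k$ for $G$ and $R_t$, and $V_k=C_k+tI$ for $E_t$. For $\alpha>0$ the
data term is $f_y(u)=\norm{Au-y}^2/(2\alpha)$. The value $\alpha=0$ denotes the
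hard constraint: then $y\in\ran A$, and $f_y$ is $0$ on $S_y$ and $+\infty$
elsewhere. With $y_k=y-Am_k$ and ${}^\dagger$ the pseudoinverse, $f_y+\varphi_k$
has minimizer and minimum
\[
 x_k=m_k+V_kA^\top(AV_kA^\top+\alpha I)^\dagger y_k,\qquad
 \sigma_k=\tfrac12y_k^\top(AV_kA^\top+\alpha I)^\dagger y_k+c_k^\Phi .
\]
We call $\sigma_k$ the \emph{score} of mode $k$.

\subsection{A local comparison}

The distance from $\pi$ to $\pi_k$ is measured by
\[
 \psi_{k,s}=-\log\frac{\pi*\N(0,sI)}{\pi_k*\N(0,sI)},\qquad s\in\{0,t\},
\]
where $s=0$ means no smoothing. The $C^2$ norm on a set is the largest of the
suprema of $\abs\psi$, $\norm{\nabla\psi}$ and $\norm{\nabla^2\psi}$.

\begin{lemma}[Transfer to the three energies]\label{lem:local}
Let $\Lambda,b,H>0$ satisfy $C_k+tI\preceq\Lambda I$ and
$I+tC_k^{-1}\preceq b^{-1}I$, and put $H_1=H/b+1$. Suppose that
\begin{equation}\label{eq:close}
 \norm{\psi_{k,s}}_{C^2(\bar B(m_k,H_1))}\le\eta<\frac b{4\Lambda},
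 \qquad s\in\{0,t\}.
\end{equation}
Then $\abs{\Phi-\varphi_k}\le\eta$ on $\bar B(m_k,H)$. For each $u$ in this ball
there is a vector $p$ with $\norm{p-\nabla\varphi_k(u)}\le\eta/b$ and
\begin{equation}\label{eq:support}
 \Phi(v)\ge\Phi(u)+\inn p{v-u}+\frac{\norm{v-u}^2}{4\Lambda},
 \qquad v\in\bar B(m_k,H).
\end{equation}
\end{lemma}
\begin{proof}
Drop the index $k$, and note that $b<1$. On $\bar B(m,H_1)$ the Hessians of $G$
and $E_t$ are at least $(\Lambda^{-1}-\eta)I\succeq(2\Lambda)^{-1}I$. This settles
these two energies, with $p=\nabla\Phi(u)$.

Let $\Phi=R_t$. By Lemma~\ref{lem:known}, $R_t(u)$ is the supremum of the concave
function $\chi(z)=\tilde e_tG(z)-q(z-u)$. The function $\chi-\psi_t$ is quadratic,
with Hessian $-t^{-1}(I+tC^{-1})^{-1}\preceq-(b/\Lambda)I$ and maximum $\varphi(u)$
at $z_0=u+tC^{-1}(u-m)$. The closed unit ball about $z_0$ lies within distance
$H_1-H$ of $u$, so \eqref{eq:close} applies on it. On its boundary
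\[
 \chi\le\varphi(u)-\frac b{2\Lambda}+\eta<\varphi(u)-\eta\le\chi(z_0).
\]
By concavity, $\chi$ attains its global maximum at an interior point $z$ of that
ball, and so $\abs{R_t(u)-\varphi(u)}\le\eta$. Put $p=\nabla E_t(z)$. Stationarity
gives $z=u+tp$. Substituting this into $p=(C+tI)^{-1}(z-m)+\nabla\psi_t(z)$ yields
\[
 p-\nabla\varphi(u)=(I+tC^{-1})\nabla\psi_t(z),
\]
which has norm at most $\eta/b$. Finally, test the supremum defining $R_t(v)$ at
$z+v-u\in\bar B(m,H_1)$. This gives $R_t(v)-R_t(u)\ge E_t(z+v-u)-E_t(z)$, and the
Hessian bound for $E_t$ proves \eqref{eq:support}.
\end{proof}

\subsection{Selection by scores}

\begin{assumption}[{Compatible modes; \cite[Assumption~4.9]{LWL}}]\label{ass:modes}
Fix $B,\alpha_1>0$ and distinct points $\mu_1,\dots,\mu_L$. Let $m_k=\lambda\mu_k$
and $0\le\alpha\le\alpha_1$, and let $J$ be a nonempty set of indices. We assume
(a) or (b).
\begin{enumerate}
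\item[(a)] \emph{(Gaussian modes.)} The prior is $\pi=\sum_k\pi_k$, with $L\ge2$
 and fixed $w_k$, $C_k$. Moreover $0<t_0\le t\le t_1$, $y\in\ran A$ and
 $\norm{y_k}\le B$ for $k\in J$. The separation $\lambda$ and the residuals $y_j$,
 $j\notin J$, are large in the explicit sense of \eqref{eq:threshold}.
\item[(b)] \emph{(Nondegenerate modes.)} The prior is \eqref{eq:family}, $t$ is
 fixed and $\lambda$ is large. The zeros of $g$ are the $\mu_k$. Near each of them
 $g$ is $C^3$ and $\log\rho_\lambda$ is bounded in $C^2$ uniformly in $\lambda$, and
 $C_k^{-1}=\nabla^2g(\mu_k)\succ0$. The weight $w_k$ is the prior mass of
 $\lambda O_k$, for fixed small disjoint open balls $O_k\ni\mu_k$. For a fixed
 $y_0$, $\norm{y-\lambda y_0}\le B$ and $J=\{k:A\mu_k=y_0\}$.
\end{enumerate}
\end{assumption}

\begin{theorem}[{Selection by scores; \cite[Thm.~4.10]{LWL}}]\label{thm:modes}
Under Assumption~\ref{ass:modes} there are a radius $H$ independent of $\lambda$
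and errors $\eta,\ell$ with the properties below. The errors are exponentially
small in $\lambda^2$ in (a), and $O(\lambda^{-1})$ in (b).
\begin{enumerate}
\item[(i)] \emph{(Local.)} For $k\in J$, $f_y+\Phi$ has a unique minimizer $v_k$ on
 $\bar B(m_k,H)$. It is a strict local minimizer, $\norm{v_k-x_k}\le\ell$, and its
 value is within $\eta$ of $\sigma_k$.
\item[(ii)] \emph{(Global.)} Global minimizers of $f_y+\Phi$ exist. Each is some
 $v_k$ with $\sigma_k\le\min_{j\in J}\sigma_j+2\eta$. If one score in $J$ is lower
 than all the others by more than $2\eta$, its $v_k$ is the only global minimizer.
\end{enumerate}
\end{theorem}
\begin{proof}
We may take $y\in\ran A$, since projecting $y$ onto $\ran A$ shifts $f_y$ and all
scores by one constant. Appendix~\ref{app:modes} supplies constants
$\Lambda,b,\ell_0,M$ and an $\eta$ of the stated size for which the following
hold, with $r=\sqrt{2\Lambda(M-\ell_0)}$ and $H=r+1$.
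\begin{enumerate}
\item[(C1)] $\Phi(u)\ge\ell_0+\min_j\norm{u-m_j}^2/(2\Lambda)$ for all $u$, and
 $c_k^\Phi\ge\ell_0$ for all $k$.
\item[(C2)] For $k\in J$, both $\Phi$ and $\varphi_k$ are at most $M$ at
 $u_k=m_k+A^\dagger y_k\in S_y$. For $j\notin J$,
 $\norm{y_j}>\norm Ar+\sqrt{2\alpha(M-\ell_0)}$.
\item[(C3)] The hypotheses of Lemma~\ref{lem:local} hold for every $k\in J$.
\end{enumerate}

(i) From
$\ell_0+\norm{x_k-m_k}^2/(2\Lambda)\le\sigma_k\le\varphi_k(u_k)\le M$ we get
$\norm{x_k-m_k}\le r$. On $\bar B(m_k,H)$ the function $f_y+\Phi$ is lower
semicontinuous, and strictly convex on its domain by \eqref{eq:support}. It thus
has a unique minimizer $v_k$. The minimum is within $\eta$ of $\sigma_k$ because
$\abs{\Phi-\varphi_k}\le\eta$. Since $-\nabla\varphi_k(x_k)$ is a subgradient of
$f_y$ at $x_k$, \eqref{eq:support} at $u=x_k$ gives
\[
 0\ge(f_y+\Phi)(v_k)-(f_y+\Phi)(x_k)
 \ge-\frac\eta b\norm{v_k-x_k}+\frac{\norm{v_k-x_k}^2}{4\Lambda}.
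\]
Hence $\norm{v_k-x_k}\le\ell:=4\Lambda\eta/b<1$, and $v_k$ is interior to the ball.

(ii) The set $\{f_y+\Phi\le M\}$ is nonempty by (C2). By (C1), any point $u$ in it
lies within $r$ of some $m_j$ and has $\norm{Au-y}\le\sqrt{2\alpha(M-\ell_0)}$.
Then (C2) forces $j\in J$. The global minimizers are therefore the $v_k$ of least
value, and (i) compares these values with the scores.
\end{proof}

To recover the formulation of \cite{LWL}, multiply the objective and the scores by
$\alpha>0$ and put $\theta=2\alpha\eta$. A score gap larger than $\theta$ then
decides in both settings. The case $\alpha=0$ is part (iii) of that theorem.
Setting (b) is stated there after dividing signals and data by
$\lambda=\varepsilon^{-1/2}$, and $t$, $\alpha$, $C_k$ by $\lambda^2$. This change of
units preserves $f_y$ and shifts $\Phi$ and all $\varphi_k$ by a common constant.
Our errors become $O(\sqrt\varepsilon)$ for $\theta/\alpha$ and $O(\varepsilon)$ for
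the location, as in \cite{LWL}.

\section{Conclusions and open problems}\label{sec:conclusion}

The induced energy and the proximal hull are images of the soft and the ordinary
Moreau envelope under one order-preserving map. Global bounds between the two
envelopes therefore suffice for the whole proximal-hull theorem. Near a mode, the
same map carries the convexity of $E_t$ over to $R_t$. Two questions are left
open.
\begin{enumerate}
\item \emph{The next order on a bridge.} Remark~\ref{rem:rate} bounds the error but
 does not identify it. Deciding between tied bridges of a general potential
 requires the next term.
\item \emph{Higher wells.} Theorem~\ref{thm:modes} concerns global modes only. The
 extension to other local modes, asked for in \cite[\S7]{LWL}, is not addressed
 here.
\end{enumerate}

\appendix
\section{Proofs for Section 4}\label{app:modes}

\emph{Strategy.} We check (C1)--(C3) for a Gaussian mixture by direct estimates.
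We then show that the prior of setting (b) is within $O(\lambda^{-1})$ of a mixture
in $L^1$, which smoothing turns into a $C^2$ bound.

\subsection{Setting (a)}

\emph{Constants.} We keep the constants of \cite[App.~D]{LWL}, so that the
hypotheses can be compared. Let $c_-$ and $c_+$ be the smallest and largest
eigenvalues among the $C_k$, and let $w_*=\min_kw_k$. Let $\delta_\mu$ and
$\Delta_\mu$ be the smallest and largest distances between distinct $\mu_k$. Put
\begin{gather*}
 \Lambda=c_++t_1,\qquad b=\frac{c_-}{c_-+t_1},\qquad
 \ell_0=\min\bigl\{0,\tfrac n2\log(2\pi c_-)\bigr\},\\
 M=-\log w_*+\tfrac n2\max\bigl\{0,\log(2\pi\Lambda),\log(1+c_+/t_0)\bigr\}
   +\frac{\norm{A^\dagger}^2B^2}{2c_-}.
\end{gather*}
These determine $r$, $H$ and $H_1$. With $P=\Delta_\mu\lambda+2H_1$, set
\begin{gather*}
 \eta_\lambda=\frac1{w_*}\Bigl(\frac\Lambda{c_-}\Bigr)^{n/2}
 \exp\Bigl(\frac{H_1^2}{2c_-}-\frac{\delta_\mu^2\lambda^2}{8\Lambda}\Bigr),\\
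 \varepsilon_\lambda=10\bigl(1+c_-^{-1}+t_0^{-1}+b^{-1}\bigr)^4(1+P^2)\,\eta_\lambda .
\end{gather*}
The conditions required in Assumption~\ref{ass:modes}(a) are
\begin{equation}\label{eq:threshold}
 \delta_\mu\lambda\ge2H_1,\qquad \varepsilon_\lambda\le\frac1{4\Lambda},\qquad
 \norm{y_j}>\norm Ar+\sqrt{2\alpha(M-\ell_0)}\quad(j\notin J).
\end{equation}
The first two are among the four inequalities that define the threshold
$\lambda_0$ of \cite{LWL}. The third follows from the exclusion condition there.

\emph{Step 1: conditions (C1) and (C2).} For all three offsets,
$c_j^\Phi\ge\ell_0-\log w_j$. Each of $e^{-G}$, $e^{-E_t}$ and $e^{-\tilde e_tG}$ is
therefore a sum of Gaussian terms, the $j$-th of which is at most
$w_j\exp\bigl(-\ell_0-\norm{u-m_j}^2/(2\Lambda)\bigr)$. Taking $z=u$ in
\eqref{eq:U} gives $R_t\ge\tilde e_tG$, and (C1) follows. Since $\pi\ge\pi_k$, order
preservation gives $\Phi\le\varphi_k$. For $k\in J$ we have
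$\norm{u_k-m_k}\le\norm{A^\dagger}B$, so $\varphi_k(u_k)\le M$. Together with
\eqref{eq:threshold}, this is (C2).

\emph{Step 2: condition (C3).} Write $\psi_{k,s}=-\log(1+\sum_{j\ne k}e^{a_j})$,
where $e^{a_j}$ is the ratio of $\pi_j*\N(0,sI)$ to $\pi_k*\N(0,sI)$. On
$\bar B(m_k,H_1)$ the distance to $m_j$ lies between $\delta_\mu\lambda/2$ and
$P-H_1$. Hence
\[
 \sum_{j\ne k}e^{a_j}\le\eta_\lambda,\qquad
 \norm{\nabla a_j}\le P/c_-,\qquad \norm{\nabla^2a_j}\le1/c_- .
\]
Put $a_k=0$ and give the index $j$ probability proportional to $e^{a_j}$. Then
$-\nabla\psi_{k,s}$ is the mean of $\nabla a_j$, and $-\nabla^2\psi_{k,s}$ is the
mean of $\nabla^2a_j$ plus the covariance of $\nabla a_j$. The indices $j\ne k$
have total probability at most $\eta_\lambda$. Bounding the covariance by the
second moment, we get
\[
 \norm{\psi_{k,s}}_{C^2(\bar B(m_k,H_1))}
 \le(1+c_-^{-1})^2(1+P^2)\,\eta_\lambda
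 \le\eta:=\frac{b\,\varepsilon_\lambda}{10}<\frac b{4\Lambda}.
\]
This is (C3). The resulting errors satisfy $2\eta\le\varepsilon_\lambda$ and
$\ell\le\Lambda\varepsilon_\lambda$, so they are no larger than those of
\cite{LWL}. \qed

\subsection{Setting (b)}

\emph{Step 1: approximation in $L^1$.} The zeros of $g$ are nondegenerate, and $g$
is continuous with quadratic growth. So $g\ge c\min_j\norm{\cdot-\mu_j}^2$ for some
$c>0$, and
\begin{equation}\label{eq:tail}
 Z_\lambda\pi(x)\le\rho_+\exp\bigl(-c\min_j\norm{x-m_j}^2\bigr).
\end{equation}
Put $\kappa_k=\rho_\lambda(\mu_k)\det(2\pi C_k)^{1/2}$, which is bounded above and
away from zero. On $\lambda O_k$, Taylor's formula gives
\[
 Z_\lambda\pi=\kappa_k\,\N(m_k,C_k)\,e^{\omega_k},
\]
where $\omega_k$ and its first two derivatives are
$O\bigl(\lambda^{-1}(1+\norm{x-m_k}^3)\bigr)$. By \eqref{eq:tail} and
$\abs{e^\omega-1}\le\abs\omega\max\{1,e^\omega\}$, the functions $Z_\lambda\pi$ and
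$\kappa_k\N(m_k,C_k)$ differ by $O(\lambda^{-1})$ in $L^1(\lambda O_k)$. The first
has exponentially small mass outside $\bigcup_j\lambda O_j$, and the second outside
$\lambda O_k$. Consequently
\[
 Z_\lambda=\sum_k\kappa_k+O(\lambda^{-1}),\qquad
 w_k=\frac{\kappa_k}{Z_\lambda}+O(\lambda^{-1}),\qquad
 \Bigl\lVert\pi-\sum_k\pi_k\Bigr\rVert_{L^1}=O(\lambda^{-1}).
\]
In particular, $Z_\lambda$ and the $w_k$ stay away from zero.

\emph{Step 2: condition (C3).} Consider a ball of any fixed radius about $m_k$.
There $\psi_{k,0}=\log(Z_\lambda w_k/\kappa_k)-\omega_k$ is $O(\lambda^{-1})$ in
$C^2$. The kernel $\N(0,tI)$ and its first two derivatives are bounded, so
$(\pi-\sum_j\pi_j)*\N(0,tI)$ is $O(\lambda^{-1})$ in $C^2(\R^n)$. On the ball, the
smoothed components $j\ne k$ are exponentially small in $C^2$, while the $k$-th is
bounded in $C^2$ and away from zero. Thus $\psi_{k,t}$ is also $O(\lambda^{-1})$ in
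$C^2$. For large $\lambda$, Lemma~\ref{lem:local} therefore applies with
$\eta=O(\lambda^{-1})$ and any fixed admissible $\Lambda$, $b$, $H$.

\emph{Step 3: conditions (C1) and (C2).} By \eqref{eq:tail}, $\pi$ is at most a
constant times the mixture $L^{-1}\sum_j\N(m_j,(2c)^{-1}I)$. Order preservation and
Step~1 of setting (a), applied to this mixture, give (C1) for a large enough
$\Lambda$ and a low enough $\ell_0$, both independent of $\lambda$. For $k\in J$,
the quantities $\norm{u_k-m_k}$ and $\varphi_k(u_k)$ are bounded. By Step~2 and
Lemma~\ref{lem:local}, $\Phi(u_k)$ is bounded too, and this fixes $M$. For
$j\notin J$ we have $\norm{y_j}\ge\lambda\norm{y_0-A\mu_j}-B\to\infty$, which
completes (C2). \qed

\end{document}
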